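\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{assumption}{Assumption LWE$(\alpha)$}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Lrand}{L_{\mathrm{rand}}}

\begin{document}

\title{How Much Feedback Does a Ranking Perceptron Need?\\
Minimax Rates and a Computational Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that some linear scoring function ranks every query correctly with margin $\gamma$. A perceptron-like algorithm then has bounded cumulative NDCG and MAP induced loss, provided that all $m$ documents of every query are judged. We determine what remains of this guarantee when only the top $k$ displayed documents are judged. For every $2\le k\le m$, we find the minimax loss over $T$ rounds up to absolute constant factors, and we attain it with a perceptron-like algorithm. For $k=1$ and $m\ge3$, the minimax loss with binary relevance is $(m/\gamma^2)^{1/3}T^{2/3}$ up to a logarithmic factor, so a single judgment per query still carries enough information. Our main theorem shows that this information cannot be used efficiently. Under a subexponential Learning with Errors assumption, and for every fixed list length, no polynomial-time learner with top-1 feedback does noticeably better than a \emph{random ranking}. This holds for i.i.d.\ queries that are perfectly separable with inverse polynomial margin and that almost always have exactly one relevant document.
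\end{abstract}

\section{Introduction}
\label{sec:intro}

In learning to rank, a learner receives a query with a list of documents and has to order the documents by relevance. The order is evaluated by a listwise performance measure, usually NDCG \cite{jarvelin} or MAP \cite{baeza}. In the online version of the problem, queries arrive one at a time, and the learner tries to keep the total loss induced by the measure small.

Chaudhuri and Tewari \cite{ct14} brought the perceptron to this setting. They proved that if a linear scoring function ranks all queries correctly with a margin, then the cumulative loss is bounded independently of the number of queries. They later removed the dependence on the list length \cite{ct15}. Their margin condition is purely ordinal. It compares documents within a query, and it lets every query have its own standard of what counts as relevant.

These algorithms need a relevance judgment for every document. A deployed system obtains judgments only for the few documents that it places at the top. The same authors formalized this as \emph{top-$k$ feedback} \cite{ct17}. They obtained $O(T^{2/3})$ regret with respect to several surrogates, using top-1 feedback for some and top-2 feedback for RankSVM. They also showed that top-1 feedback does not allow sublinear regret with respect to convex NDCG-calibrated surrogates. Those results concern surrogates on arbitrary data. They leave open the question that the perceptron answers under full feedback: \emph{if a perfect linear ranker exists, how much NDCG or MAP must a learner lose, and can the optimum be reached efficiently?}

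The closest classification problem suggests that one judgment per query should be enough. If every query has exactly one relevant document, then top-1 feedback is the bandit feedback of multiclass prediction. There the Banditron \cite{banditron} runs in polynomial time and makes $O(\sqrt T)$ mistakes on separable data. We show that ranking behaves differently.

The paper makes three contributions. First, for $2\le k\le m$ we give a perceptron-like algorithm and a lower bound that agree, up to absolute constants, simultaneously in $m$, $k$, $\gamma$ and $T$. Second, for $k=1$ we determine the minimax loss up to a logarithmic factor. Third, and most importantly, we prove under a lattice assumption that efficient learners with $k=1$ cannot noticeably improve on a random ranking. The hard instances contain no misranked pair, and all but an arbitrarily small fraction of their queries have exactly one relevant document. The results for binary relevance are summarized below, where $\lambda_k=1$ for MAP, $\lambda_k=\log_2(k+1)$ for NDCG, and rates are capped at $T$.

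\begin{center}
\renewcommand{\arraystretch}{1.8}
\begin{tabular}{lll}
\hline
Feedback & Minimax cumulative loss & In polynomial time\\
\hline
$2\le k\le m$ & $\Theta\Big(\frac{m}{k\gamma^2}+\frac{m-k}{\gamma}\sqrt{\frac{T}{mk\lambda_k}}\Big)$ & the same\\
$k=1$, $m\ge3$ & $\widetilde\Theta\big((m/\gamma^2)^{1/3}\,T^{2/3}\big)$ & as bad as random ranking, under LWE\\
\hline
\end{tabular}
\end{center}

The computational lower bound is conditional, and all other results are unconditional. The proofs are collected in the appendix.

\section{Problem Definition}
\label{sec:def}

A query is a matrix $X\in\reals^{m\times d}$, where $m\ge2$. Its rows $x_1,\dots,x_m$ represent the documents and have Euclidean norm at most $1$. Its relevance vector is $R\in\{0,\dots,R_{\max}\}^m$. A ranking is a permutation $\sigma$, and $\sigma(p)$ is the document in position $p$. With $G(r)=2^r-1$ and $D(p)=1/\log_2(p+1)$,
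\[
NDCG(\sigma,R)=\frac1{Z(R)}\sum_{p=1}^m G(R_{\sigma(p)})D(p),
\]
where $Z(R)$ is the maximum of the sum over all rankings. For binary $R$, if the relevant documents occupy positions $p_1<\dots<p_r$, then
\[
MAP(\sigma,R)=\frac1r\sum_{i=1}^r\frac{i}{p_i}.
\]
The loss $L(\sigma,R)$ denotes either $1-NDCG$ or $1-MAP$, and all statements apply to both. We set $L(\sigma,0)=0$. An \emph{inversion} of $\sigma$ is a pair of documents $(i,j)$ such that $\sigma$ places $i$ above $j$ and $R_i<R_j$.

A collection of queries $(X_t,R_t)$ is \emph{$\gamma$-separable} if there is a unit vector $u_\star$ with
\[
\ip{u_\star}{x_{t,j}-x_{t,i}}\ge\gamma\qquad\text{whenever }R_{t,j}>R_{t,i}.
\]
This is the margin condition of \cite{ct14}.

A sequence of $T$ queries is fixed in advance. In round $t$, the learner receives $X_t$ and displays a ranking $\sigma_t$. It suffers $L(\sigma_t,R_t)$, but it observes only $R_{t,\sigma_t(1)},\dots,R_{t,\sigma_t(k)}$. The learner knows the parameters of the problem, may randomize, and need not use a linear ranking function. The minimax loss is
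\[
V_k=\inf_{\text{learners}}\ \sup_{\gamma\text{-separable sequences}}\ \E\sum_{t=1}^TL(\sigma_t,R_t).
\]
As with the classic perceptron, our upper bounds hold in every dimension. The matching lower bounds hold once $d\ge mT+1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write
\[
\kappa=\frac{(1-k/m)^2}{\lambda_k}.
\]

\section{A Linear Upper Bound on the Ranking Losses}
\label{sec:linear}

Both measures are normalized by a quantity that depends on the whole relevance vector, and the learner does not see that vector. We avoid the normalization by using the reciprocal rank gain
\[
S(\sigma,R)=\sum_{p=1}^m\frac{R_{\sigma(p)}}{p},
\]
which is linear in $R$. We also use a \emph{random pair} of positions $(I,J)$, in which $J$ is uniform on $\{1,\dots,m\}$ and, given $J$, $I$ is uniform on $\{1,\dots,J\}$.

\begin{lem}
\label{lem:linear}
For all $\sigma$ and $R$:
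\begin{enumerate}
\item[(a)] $L(\sigma,R)\le\max_{\sigma'}S(\sigma',R)-S(\sigma,R)$;
\item[(b)] $(\sigma(I),\sigma(J))$ is an inversion with probability at least $L(\sigma,R)/m$.
\end{enumerate}
\end{lem}

Part (b) drives the algorithm for $k\ge2$. Part (a) drives the algorithm for $k=1$, where the square summability of the weights $1/p$ gives the right dependence on $m$.

\section{Perceptron-like Algorithm for Top-$k$ Feedback}
\label{sec:perceptron}

Let $k\ge2$. The algorithm usually displays the ranking $\hat\sigma$ of its current scoring function. Occasionally it perturbs $\hat\sigma$ so that certain \emph{candidate pairs} are judged. The perturbation $\textsc{Explore}(\hat\sigma)$ depends on the number $g=m-k$ of unjudged positions.

{\bf Few unjudged positions ($g\le m/6$)}: Shuffle the last $3g$ documents of $\hat\sigma$ uniformly at random. All pairs among the resulting top $k$ documents are candidates.

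{\bf Many unjudged positions ($g>m/6$)}: Let $\ell=\max\{1,\lfloor k/4\rfloor\}$. Draw $\ell$ independent random pairs of positions. The candidates are the corresponding pairs of documents of $\hat\sigma$. Display the first $k-2\ell$ documents of $\hat\sigma$, then the sampled documents not yet displayed, and then all others. Within each of the three groups, keep the order of $\hat\sigma$.

In both cases, the two documents of every candidate pair are judged.

\begin{algorithm}[ht]
\caption{Ranking Perceptron with Top-$k$ Feedback}
\label{alg:main}
\begin{tabbing}
\quad\=\qquad\=\kill
{\bf Parameter}: exploration probability $\rho\in(0,1]$. Set $w=0$.\\
{\bf For} $t=1$ to $T$\\
\> Receive $X_t$, and let $\hat\sigma_t$ sort $X_tw$ in decreasing order\\
\> With probability $1-\rho$, display $\hat\sigma_t$\\
\> Otherwise:\\
\>\> Display $\textsc{Explore}(\hat\sigma_t)$ and receive the top $k$ judgments\\
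\>\> If some candidate $(i,j)$ is an inversion of $\hat\sigma_t$, pick one and set $w\leftarrow w+x_{t,j}-x_{t,i}$\\
{\bf End For}
\end{tabbing}
\end{algorithm}

A round takes $O(md+m\log m)$ operations.

\subsection{Bound on Cumulative Loss}

The guarantee does not require separability. We state it in terms of the member of the $SLAM$ family of \cite{ct14} whose weights are all equal to $1$:
\[
\phi(u;X,R)=\sum_{j=1}^m\ \max_{i:R_i<R_j}h_{ij}(u),\qquad
h_{ij}(u)=\max\{0,\,1-\ip{u}{x_j-x_i}\},
\]
where an empty maximum is $0$. The next lemma compares the cost of exploring with the chance of finding an inversion.

\begin{lem}
\label{lem:explore}
Fix $X,R,\hat\sigma$ and $u$. Let $\sigma=\textsc{Explore}(\hat\sigma)$, and let $\delta$ be the probability that some candidate is an inversion of $\hat\sigma$. Let $h$ equal $h_{ij}(u)$ for the inversion that is picked, and let $h=0$ if there is none. Then
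\[
L(\hat\sigma,R)\le\frac{14m}{k}\,\delta,\qquad
\E L(\sigma,R)\le\frac{14m}{k}\,\delta+C\kappa,\qquad
\E h\le\frac{2k}{m}\,\phi(u;X,R).
\]
\end{lem}

\begin{thm}
\label{thm:upper}
Let $2\le k\le m$. For every sequence of queries and every $u\in\reals^d$, Algorithm~\ref{alg:main} satisfies
\[
\E\sum_{t=1}^TL(\sigma_t,R_t)\le56\sum_{t=1}^T\phi(u;X_t,R_t)+\frac{56\,m\|u\|^2}{k\rho}+C\rho\kappa T .
\]
\end{thm}

On separable data the first term vanishes at $u=u_\star/\gamma$. The bound that remains cannot be improved by any learner, whatever its running time.

\begin{thm}
\label{thm:minimax}
Let $2\le k\le m$, $\gamma\le1/3$ and $d\ge mT+1$. Up to absolute constant factors,
\[
V_k\asymp\min\left\{T,\ \frac{m}{k\gamma^2}+\frac{m-k}{\gamma}\sqrt{\frac{T}{mk\lambda_k}}\right\}.
\]
Algorithm~\ref{alg:main} attains the upper bound in every dimension with $\rho=\min\{1,\sqrt{m/(k\gamma^2\kappa T)}\}$, where $\rho=1$ if $k=m$.
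\end{thm}

For $k=m$ this recovers the $O(1/\gamma^2)$ bound of \cite{ct15}. A single unjudged document already forces the loss to grow like $\sqrt T$. The factor $\lambda_k$ shows that NDCG is cheaper to learn than MAP when $k$ is large, because its discount is flatter near position $k$.

\section{Learning from Top-1 Feedback}
\label{sec:top1}

With $k=1$ the learner never observes an inversion. An irrelevant top document may be badly ranked, or the query may have no relevant document. Documents can still be compared on average over many queries, and this is enough if computation is free.

\begin{thm}
\label{thm:top1}
In every dimension,
\[
V_1\le C\left(\frac{mR_{\max}^2\ln(mT)}{\gamma^2}\right)^{1/3}T^{2/3}.
\]
If $m\ge3$, $\gamma\le1/3$ and $d\ge mT+1$, then $V_1\ge c\min\{T,(m/\gamma^2)^{1/3}T^{2/3}\}$, even for binary relevance.
\end{thm}

The upper bound runs label-efficient exponential weights \cite{cls} over all possible executions of the perceptron, an expert class in the style of \cite{bps}. Its running time is exponential in $1/\gamma^2$.

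\subsection{Computational Lower Bound}

We use the decision version of Learning with Errors \cite{regev} with a binary secret.

\begin{assumption}
There are moduli $q=q(n)$ with $n^4\le q\le n^{O(1)}$, and distributions $\chi=\chi_n$ on $\ints$ with $\Pr_{\nu\sim\chi}(|\nu|>q/n)\to0$, for which the following holds. For every constant $\epsilon>0$ and all large $n$, no circuit of size $2^{n^\alpha}$ distinguishes with advantage $\epsilon$ between
\begin{enumerate}
\item[(i)] independent samples $(a,\ip{a}{s}+\nu\bmod q)$, where $a$ is uniform in $\ints_q^n$, $\nu\sim\chi$, and a uniform $s\in\{0,1\}^n$ is shared by all samples;
\item[(ii)] independent uniform samples from $\ints_q^n\times\ints_q$.
\end{enumerate}
\end{assumption}

One may take $\chi$ to be a discrete Gaussian of width $q/n^2$. Reductions from uniform secrets to binary secrets, with a logarithmic increase in dimension, are given in \cite{blprs,micciancio}. Known attacks, such as \cite{kf}, take time $2^{n^{1-o(1)}}$, so the assumption is plausible for every $\alpha<1$. We need it for just one $\alpha>1/2$.

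Let $\Lrand$ be the expected loss of a uniformly random ranking on a query with exactly one relevant document. Thus $\Lrand=1-\frac1m\sum_pD(p)$ for NDCG and $\Lrand=1-\frac1m\sum_p\frac1p$ for MAP. In both cases $\Lrand>0$, and $\Lrand\to1$ as $m\to\infty$. We can now state the main theorem.

\begin{thm}
\label{thm:hard}
Assume LWE$(\alpha)$ for some $\alpha\in(1/2,1)$. Fix $m\ge2$, $\epsilon\in(0,1)$ and $\theta\in(1,2\alpha)$. The following holds for all large $d$. For every randomized learner with top-1 feedback that plays $T$ rounds in total time at most $\exp((\ln d)^{\theta})$, there is a distribution on $\reals^{m\times d}\times\{0,1\}^m$ such that:
\begin{enumerate}
\item[(a)] its support is $(1/d)$-separable;
\item[(b)] with probability at least $1-\epsilon$, a query has exactly one relevant document;
\item[(c)] on $T$ independent queries, $\E\sum_{t=1}^TL(\sigma_t,R_t)\ge(\Lrand-\epsilon)\,T$.
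\end{enumerate}
\end{thm}

Here time is counted in bit operations and includes the length of the learner's program. Taking $\gamma=1/d$ and $T$ a large power of $d$ gives the following dichotomy.

\begin{cor}
Assume LWE$(\alpha)$ for some $\alpha\in(1/2,1)$, and fix $m\ge2$ and $k\le m$. A learner with running time $\mathrm{poly}(d,1/\gamma,T)$ and expected loss $\mathrm{poly}(d,1/\gamma)\cdot T^{1-\Omega(1)}$ on all $\gamma$-separable sequences exists if and only if $k\ge2$.
\end{cor}

For large $m$, an efficient top-1 learner in Theorem~\ref{thm:hard} has average NDCG and MAP close to $0$. On the same queries, both averages tend to $1$ within $d^3$ rounds for Algorithm~\ref{alg:main} with $k=2$, and also for the inefficient top-1 learner of Theorem~\ref{thm:top1}.

The proof has two ingredients. The first is a coupling. Given numbers $\mu_1,\dots,\mu_m\in[0,1]$, draw one uniform threshold $U$ and call document $i$ relevant when $U<\mu_i$. Any scores ordered like the $\mu_i$ then rank the query perfectly. A learner with top-1 feedback sees only one coin of bias $\mu_i$, so a reduction needs to simulate only the marginals. A second judgment would expose the common threshold.

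The second ingredient constructs the $\mu_i$ as functions of a hidden linear form $\tau$. An LWE sample lets us toss a coin whose bias is periodic in $\tau$, and we randomize the period very slightly. On the roughly $\sqrt n$ periods that carry almost all the probability, the different periods stay in phase. There, one pseudorandom document typically has $\mu_i$ near $1$, and the others have $\mu_i$ near $0$. Farther out the oscillations cancel, and tiny constant offsets put the $\mu_i$ in a fixed order. Polynomials of degree about $\sqrt n$ can therefore reproduce the order of the $\mu_i$ at \emph{every} possible value of $\tau$.

\subsection{Comparison with Existing Results}

Superposing different periods and lifting to low-degree monomials are devices from the hardness results for halfspaces with Massart noise of Diakonikolas and Kane \cite{dk} and of Diakonikolas, Kane, Manurangsi and Ren \cite{dkmr}. These are the closest precedents for Theorem~\ref{thm:hard}, together with the hardness of agnostic learning of halfspaces due to Tiegel \cite{tiegel}. Indeed, for $m=2$ a judgment of a random document acts as a noisy label for the pair. In those results the labeled data themselves are noisy. In ours the data are perfectly separable and easy for the perceptron, the difficulty comes from the feedback alone, and the gap runs from perfect to random for every list length.

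Diakonikolas, Kontonis, Tzamos and Zarifis \cite{dktz} study contextual bandits whose expected rewards follow a linear ranking with a uniform gap. Their efficient algorithm beats random play by an amount proportional to that gap. Theorem~\ref{thm:hard} shows that a large advantage for the best action on most rounds, with correct order on all rounds, does not give a comparable guarantee.

The lower bound in Theorem~\ref{thm:minimax} uses the trade-off known from apple tasting \cite{apple}. The one in Theorem~\ref{thm:top1} uses the usual bandit change of measure \cite{auer}.

\section{Conclusion}

We characterized online learning to rank under the perceptron's margin condition at every feedback depth. With two or more judgments per query, a perceptron-like algorithm is minimax optimal for both NDCG and MAP. With one judgment, learning is statistically possible, but under LWE efficient learners do essentially no better than chance.

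Three questions remain. First, can the factor $(\ln mT)^{1/3}$ between the bounds of Theorem~\ref{thm:top1} be removed? Second, can the quasi-polynomial time bound of Theorem~\ref{thm:hard} be raised while keeping a constant loss per round? Third, if $m$ is fixed and \emph{every} query has exactly one relevant document, is there a polynomial-time top-1 learner whose loss is polynomial in $d$ and $1/\gamma$ and independent of $T$? This question is tied to learning intersections of a few halfspaces \cite{beygelzimer,aps}, and our methods do not settle it.

\newpage
\appendix
\section{Proofs}

We use two elementary facts throughout. First, $D$ is convex and decreasing on $[1,\infty)$, and
\begin{equation}
\label{eq:discount}
|D'(p)|\asymp\frac1{p\log_2^2(p+1)},\qquad Z_r:=\sum_{i=1}^rD(i)\asymp\frac r{\log_2(r+1)}.
\end{equation}
Second, define the \emph{levels} of $R$ to be the nonzero binary vectors $R^{(l)}$ given by $R_i^{(l)}=\mathbf 1[R_i\ge l]$ for $l\ge1$. We have $G(R_i)=\sum_l(G(l)-G(l-1))R_i^{(l)}$, and sorting by $R$ is optimal for all levels at once. Hence the NDCG induced loss for $R\neq0$ is a convex combination of the losses for its levels.

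\subsection{Proof of Lemma \ref{lem:linear}}

\begin{proof}
The case $R=0$ is trivial. Fix a level $l$, let $p_1<\dots<p_r$ be the positions of its relevant documents, and put
\[
\Phi_l=\sum_{i=1}^r\Big(\frac1i-\frac1{p_i}\Big)=\sum_{i=1}^r\frac1i\Big(1-\frac i{p_i}\Big).
\]
The MAP induced loss for this level is $\frac1r\sum_i(1-i/p_i)\le\Phi_l$. The NDCG induced loss is
\[
\sum_{i=1}^r\frac{D(i)}{Z_r}\Big(1-\frac{D(p_i)}{D(i)}\Big).
\]
Here $Z_r\ge iD(i)$. Also $D(p_i)/D(i)\ge i/p_i$, because $\ln(1+x)/x$ is decreasing. So this loss is at most $\Phi_l$ as well. It follows that $L(\sigma,R)\le\max_l\Phi_l$.

Since $R=\sum_lR^{(l)}$, the right side of (a) equals $\sum_l\Phi_l$, which proves (a). For (b), note that $p_i-i$ documents of relevance less than $l$ lie above position $p_i$. The probability of an inversion is therefore at least $\frac1m\sum_i(p_i-i)/p_i\ge\Phi_l/m$ for every $l$.
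\end{proof}

\subsection{Proof of Lemma \ref{lem:explore}}

\begin{proof}
{\bf The case $g\le m/6$.} We always have $h\le\phi$, and $2k/m\ge1$. This gives the third inequality.

If $g\ge1$, any two given documents are both judged with probability at least $\frac{2g(2g-1)}{3g(3g-1)}\ge\frac13$. If $g=0$, they are always judged. So if $\hat\sigma$ has an inversion, then $\delta\ge1/3$, and the first two inequalities follow from $L\le1$.

Suppose that $\hat\sigma$ has no inversion, so that $L(\hat\sigma,R)=0$. Consider a level with $r$ relevant documents, in positions $p_1<\dots<p_r$ of $\sigma$. We can have $p_i\ne i$ only if $i>m-3g\ge m/2$. There are at most $3g$ such indices, each has $p_i-i\le3g$, and there are none unless $r>m/2$. Thus the MAP induced loss is at most $\frac2m\cdot3g\cdot\frac{6g}m$. By \eqref{eq:discount}, the NDCG induced loss is at most
\[
\frac{9g^2|D'(m/2)|}{(m/2)D(m)}\le\frac{Cg^2}{m^2\log_2(m+1)}.
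\]
Each bound is at most $C\kappa$ for the corresponding measure.

{\bf The case $g>m/6$.} Let $\pi$ be the probability that one random pair is an inversion. By Lemma~\ref{lem:linear}(b) and $k/7\le\ell\le m$,
\[
\delta=1-(1-\pi)^\ell\ge\tfrac12\min\{1,\ell\pi\}\ge\frac{k}{14m}L(\hat\sigma,R).
\]
This is the first inequality.

Since $2/\lambda_k\le72\kappa$, the second inequality follows once we show $L(\sigma,R)\le L(\hat\sigma,R)+2/\lambda_k$. This is trivial for MAP and for $k\le3$, since then $\lambda_k\le2$. For NDCG with $k\ge4$, a document moves down only if its position $p$ in $\hat\sigma$ satisfies $p>k-2\ell\ge k/2$. It then moves to a position at most $p+2\ell\le2p$. For such $p$,
\[
\frac{D(2p)}{D(p)}\ge1-\frac1{\log_2(2p+1)}\ge1-\frac1{\lambda_k}.
\]
Hence NDCG decreases by at most $1/\lambda_k$.

Finally, $h$ is at most the sum of $h_{ij}(u)$ over the sampled pairs that are inversions. The lower document $j$ of each pair is uniform, so each pair contributes at most $\phi/m$ in expectation. Thus $\E h\le\ell\phi/m\le2k\phi/m$.
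\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Let $M$ be the number of updates. Let $h_t$ equal $h_{ij}(u)$ if round $t$ updates on $(i,j)$, and $0$ otherwise. Every update vector has norm at most $2$ and has nonpositive inner product with the current $w$. The final $w$ therefore satisfies $\|w\|^2\le4M$, and
\[
M-\sum_th_t\le\ip uw\le2\|u\|\sqrt M\le\frac M2+2\|u\|^2 .
\]
Hence
\begin{equation}
\label{eq:perceptron}
M\le2\sum_th_t+4\|u\|^2 .
\end{equation}
Let $\delta_t$ be the value of $\delta$ in Lemma~\ref{lem:explore} for round $t$, given the past. Then $\E M=\rho\sum_t\E\delta_t$ and $\E h_t\le\rho\,(2k/m)\,\phi(u;X_t,R_t)$. Taking expectations in \eqref{eq:perceptron} gives
\[
\sum_t\E\delta_t\le\frac{4k}m\sum_t\phi(u;X_t,R_t)+\frac{4\|u\|^2}\rho .
\]
Lemma~\ref{lem:explore} also gives $\E L(\sigma_t,R_t)\le(14m/k)\E\delta_t+C\rho\kappa$. Summing over $t$ completes the proof.
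\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\label{app:minimax}

\begin{proof}
Put $a=\kappa m/k$, so that the claimed rate is $\min\{T,\,m/(k\gamma^2)+\sqrt{aT}/\gamma\}$. The upper bound follows from Theorem~\ref{thm:upper} with $u=u_\star/\gamma$, together with $L\le1$.

For the lower bound we use a random sequence, so we may assume that the learner is deterministic. Let $H=\min\{T,\lfloor1/(5\gamma^2)\rfloor\}\ge1$ and $T'=\lfloor T/H\rfloor$. The sequence consists of $H$ independent blocks of $T'$ rounds. Any remaining rounds have $R=0$.

There are two kinds of documents. \emph{Known} documents have feature vector $\be_0$. Every \emph{unknown} document has its own standard basis vector and appears in only one block. In each block, one unknown document is chosen uniformly at random and is called \emph{hidden}. Let $u$ be $\be_0$ plus twice the sum of the hidden feature vectors. It gives score $2$ to hidden documents, $1$ to known documents and $0$ to all others, and $\|u\|^2=1+4H\le1/\gamma^2$. Every relevance vector below is obtained by thresholding these scores, so the sequence is $\gamma$-separable. At most $mT+1$ coordinates are used.

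We show that, whatever happened earlier, a block costs at least
\begin{equation}
\label{eq:block}
c\min\{T',\ m/k+\sqrt{aT'}\}
\end{equation}
in expectation. This suffices, because $HT'\ge T/2$, and either $H=T$ or $H\ge1/(10\gamma^2)$. We will use the fact that $L\ge1/3$ when there is exactly one relevant document and it is not ranked first.

{\bf First construction.} Repeat one query with $m$ unknown documents, of which only the hidden one is relevant. Until that document is judged, the learner behaves as it does on all-zero feedback. So the probability that it is judged before round $t$ or ranked first in round $t$ is at most $((t-1)k+1)/m$. This is at most $1/2$ for $t\le\lceil\lfloor m/2\rfloor/k\rceil$. The block therefore costs at least $\frac16\min\{T',m/(3k)\}$.

Since $a\le m/k$, this proves \eqref{eq:block} if $aT'\le16$ or $T'\le a$. In the remaining case it suffices to give a second construction that costs $c\sqrt{aT'}$, and to use the better of the two.

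{\bf Second construction.} Now $a>0$, so $g=m-k\ge1$. Put
\[
r=k+\min\{k,\lfloor g/2\rfloor\},\qquad g'=m-r\ge g/2,\qquad N=\big\lceil\sqrt{T'/a}\,\big\rceil .
\]
Then $2\le N\le T'$, $\lfloor T'/N\rfloor\ge\sqrt{aT'}/4$ and $Na\ge\sqrt{aT'}$. The block cycles through $N$ queries. Each has $r$ known documents and $g'$ unknown documents of its own. The hidden document is relevant whenever it appears, and the other unknown documents are never relevant. In each round an independent fair coin makes the known documents all relevant (heads) or all irrelevant (tails).

We first bound the cost of judging unknown documents. Suppose that the coin is heads, the hidden document is absent, and $z\ge1$ unknown documents are in the top $k$. For $k\le i\le r$, the $i$th relevant document is then in position at least $i+z$, and $i+z\le3k$. So the MAP induced loss is at least $(r-k+1)z/(6k^2)$, and the NDCG induced loss is at least $(r-k+1)z|D'(3k)|/Z_{2k}$. By \eqref{eq:discount}, in both cases
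\[
L\ge c_0z,\qquad c_0=\frac{c\,(r-k+1)}{k^2\lambda_k}.
\]
Since $r-k+1\ge\frac12\min\{k,g\}\ge kg/(2m)$, we have $c_0g'\ge ca$.

Consider the \emph{reference run}, which uses the same coins but has no hidden document. It is independent of the choice of the hidden document. The real run displays the same rankings up to and including the first round in which the hidden document is judged. Let $z_t$ be the number of unknown documents judged in round $t$ of the reference run. It depends only on the coins before round $t$. Put $Y_t=z_1+\dots+z_t$.

Suppose that $\Pr(Y_{T'}\le Ng'/4)\ge1/2$. Then with probability at least $3/8$ the hidden document is never judged. Let $E_t$ be the event that it appears in round $t$ and is not judged in rounds $1,\dots,t$. This event is independent of coin $t$, and on $E_t$ the outcome tails costs at least $1/3$. The block costs at least
\[
\frac16\sum_t\Pr(E_t)\ge\frac16\cdot\frac38\,\lfloor T'/N\rfloor\ge c\sqrt{aT'} .
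\]

Suppose instead that $\Pr(Y_{T'}>Ng'/4)>1/2$. Condition on coins before round $t$ for which $Y_{t-1}\le Ng'/4$. With probability at least $1-\frac14-\frac1N\ge\frac14$, the hidden document has not been judged and is absent from round $t$. The outcome heads then costs at least $c_0z_t$. The block costs at least
\[
\frac{c_0}8\,\E\sum_tz_t\,\mathbf 1[Y_{t-1}\le Ng'/4]\ge\frac{c_0}8\cdot\frac12\cdot\frac{Ng'}4\ge c\sqrt{aT'} .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:top1}}

\begin{proof}
{\bf Upper bound.} An expert is a list of at most $4/\gamma^2$ triples $(t',i,j)$ with $t'\le T$ and $i,j\le m$. In round $t$ it ranks by the weight vector $\sum(x_{t',j}-x_{t',i})$, summed over its triples with $t'\le t$, and it breaks ties by index. The logarithm of the number of experts is at most $K=(4/\gamma^2)\ln(Tm^2+1)$.

Some expert has no inversion in any round. To see this, run the perceptron with knowledge of $R_t$, and in each round keep updating on inversions until none remains. By \eqref{eq:perceptron} with $u=u_\star/\gamma$, there are at most $4/\gamma^2$ updates in total. They define the required expert $\star$.

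Let $\rho=(mR_{\max}^2K/T)^{1/3}$ and $\eta=\rho^2/(mR_{\max}^2)$. We may assume $\rho\le1$, since otherwise the bound is trivial. The learner keeps a distribution $Q_t$ on experts, with $Q_t(e)$ proportional to $\exp(\eta\sum_{t'<t}\hat S_{t'}(e))$. Write $\sigma_t^e$ for the ranking of expert $e$. With probability $1-\rho$, the learner follows an expert drawn from $Q_t$ and sets $\hat S_t=0$. Otherwise it puts a uniformly random document $i$ on top and sets
\[
\hat S_t(e)=\frac m\rho\cdot\frac{R_{t,i}}{(\sigma_t^e)^{-1}(i)} .
\]
Given the past, $\hat S_t(e)$ has mean $S(\sigma_t^e,R_t)$. Its second moment is at most $(mR_{\max}^2/\rho)\sum_pp^{-2}\le2mR_{\max}^2/\rho$. Also $0\le\eta\hat S_t(e)\le1$. The usual potential argument, based on $\exp(y)\le1+y+y^2$ for $y\le1$, gives
\[
\sum_t\hat S_t(\star)-\sum_t\sum_eQ_t(e)\hat S_t(e)\le\frac K\eta+\eta\sum_t\sum_eQ_t(e)\hat S_t(e)^2 .
\]
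The right side has expectation at most $\rho T+2\rho T$. Expert $\star$ maximizes $S(\cdot,R_t)$ in every round. By Lemma~\ref{lem:linear}(a), following the experts therefore costs at most $3\rho T$ in expectation. Exploration costs at most $\rho T$, and the total is at most $4\rho T$.

{\bf Lower bound.} Use the blocks and features of Section~\ref{app:minimax}. Each block repeats one query with one known document and $m-1$ unknown documents, one of which is hidden. This time $u$ is $2\be_0$ plus the sum of the hidden feature vectors, so $\|u\|^2=4+H\le1/\gamma^2$. Let $\Delta=\frac14\min\{1,(m/T')^{1/3}\}$. Independently in each round, the relevant documents are
\begin{itemize}
\item all documents, with probability $1/2$;
\item the known and the hidden document, with probability $\Delta$;
\item the known document alone, with probability $1/2-\Delta$.
\end{itemize}
The sequence is $\gamma$-separable.

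Call a round a \emph{probe} if an unknown document is on top. A probe has expected loss at least $\frac14\cdot\frac13=\frac1{12}$. Any round in which the hidden document is not second has expected loss at least $\Delta/13$. For a probe this follows from the previous sentence. Otherwise, with probability $\Delta$ the two relevant documents are in positions $1$ and at least $3$. The loss is then at least $\min\{\frac16,\frac{D(2)-D(3)}{1+D(2)}\}>\frac1{13}$.

Let $\mathcal L$ be the expected loss in a block, and let $N_0=(m-1)/(32\Delta^2)$. Guess that the hidden document is the one in second position in a uniformly random round of the block. The guess is wrong with probability at most $13\mathcal L/(\Delta T')$. Now modify the learner so that, when it is about to exceed $N_0$ probes, it switches to a fixed ranking with the known document on top. By Markov's inequality, this changes the run with probability at most $12\mathcal L/N_0$.

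Let $P_j$ be the law of the modified learner's observations when $j$ is hidden. Let $P_0$ be their law when every probe returns a fair coin. A probe of $j$ returns a coin of bias $1/2+\Delta$ under $P_j$, and all other observations are distributed as under $P_0$. We have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$, so the chain rule gives $\sum_j\mathrm{KL}(P_0\|P_j)\le4\Delta^2N_0$. By Pinsker's and Jensen's inequalities, the modified learner's guess is right with probability at most
\[
\frac1{m-1}+\sqrt{\frac{2\Delta^2N_0}{m-1}}\le\frac34 .
\]
Hence $13\mathcal L/(\Delta T')+12\mathcal L/N_0\ge1/4$. It follows that
\[
\mathcal L\ge c\min\{\Delta T',N_0\}\ge c\min\{T',m^{1/3}(T')^{2/3}\}.
\]
Summing over the $H$ blocks completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hard}}

\begin{proof}
Let $n$ be the largest integer with $\exp(\sqrt n\ln^4n)\le d$. Asymptotic notation refers to $n\to\infty$. It may depend on $m$ and $\epsilon$, but it is uniform in the parameters $s$, $\zeta$ and $\tau$ introduced below.

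{\bf Step 1: The relevance probabilities.} Divide $\reals/\ints$ into the arcs $A_i=[\frac im,\frac{i+1}m)$, $i=1,\dots,m$. Let $\beta=\epsilon/(12m^2)$. Take a Fej\'er mean of the indicator of $[0,\frac1m)$ that is within $\beta$ of it in $L^1$, and multiply it by $1-2m\beta$. The result is a trigonometric polynomial $f$, of some degree $h_0$ independent of $n$, with $0\le f\le1-2m\beta$. For $\zeta\in[\beta,2\beta]$, put
\[
f_i(z)=f(z-i/m)+(m-i)\zeta .
\]
Then $0\le f_i\le1$, and
\begin{equation}
\label{eq:arcs}
\sum_{i=1}^m\int_0^1|f_i-\mathbf 1_{A_i}|\le m\big(3\beta+2(m-1)\beta\big)\le\frac\epsilon4 .
\end{equation}

Set
\[
W=n^2,\qquad P=2W+1,\qquad v_1=\lfloor q/P\rfloor,\qquad
B=\Big\lceil\frac{v_1}{\sqrt n\ln n}\Big\rceil,\qquad\tau_0=W\sqrt n\ln^2n .
\]
Since $q\ge n^4$, we have $B\asymp q/(W\sqrt n\ln n)$. Let $v$ be uniform on $\{v_1-B+1,\dots,v_1\}$. Given $v$, let $\xi$ be uniform on $\{0,\dots,v-1\}^n$. Let $\nu\sim\chi$ be independent of both. For $s\in\{0,1\}^n$ and real $\tau$, define
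\begin{equation}
\label{eq:mu}
z(\tau)=\frac{v\tau+\ip s\xi+\nu}q\bmod1,\qquad\mu_i(\tau)=\E f_i(z(\tau))\in[0,1].
\end{equation}
We have $0\le\ip s\xi/q\le n/P$. So $(\ip s\xi+\nu)/q\to0$ in probability.

We record two properties of the $\mu_i$. First, they are smooth. Since $v/q\le1/(2W)$, there is a constant $A$ such that
\begin{equation}
\label{eq:smooth}
|\mu_i^{(l)}(\tau)|\le A\,\omega^l\qquad\text{for all }l\ge0\text{ and }\tau\in\reals,\quad\text{where }\omega=\pi h_0/W .
\end{equation}
Second, for large $n$ they have a fixed order away from the origin:
\begin{equation}
\label{eq:tail}
\mu_1(\tau)>\mu_2(\tau)>\dots>\mu_m(\tau)\qquad\text{if }\tau_0\le|\tau|\le nW .
\end{equation}
To prove this, note that $f$ is bounded and Lipschitz. Deleting $\ip s\xi+\nu$ from \eqref{eq:mu} therefore changes $\mu_i$ by $o(1)$. For an integer $h$ with $1\le|h|\le h_0$, we have $|h\tau|\le h_0n^3\le q/2$. Summing a geometric series gives
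\[
\big|\E\exp(2\pi\mathrm i\,hv\tau/q)\big|\le\frac1{B\,|\sin(\pi h\tau/q)|}\le\frac q{2B\tau_0}=O\Big(\frac1{\ln n}\Big).
\]
Thus $\mu_i(\tau)=\int_0^1f+(m-i)\zeta+o(1)$, and \eqref{eq:tail} follows from $\zeta\ge\beta$.

Draw $s$ uniformly from $\{0,1\}^n$, and draw $\zeta$ uniformly from the grid $\{\beta(1+l/n^4):0\le l<n^4\}$. Call $(s,\zeta)$ \emph{good} if $s\ne0$ and
\begin{equation}
\label{eq:gap}
|\mu_i(\tau)-\mu_j(\tau)|\ge\frac\beta{2n^4}\qquad\text{for all }i\ne j\text{ and all integers }|\tau|\le nW .
\end{equation}
For fixed $s,i,j,\tau$, the difference $\mu_i(\tau)-\mu_j(\tau)$ is affine in $\zeta$ with slope $j-i$. So at most one grid point violates \eqref{eq:gap}. The probability that $(s,\zeta)$ is not good is at most $2^{-n}+m^2(2n^3+1)/n^4=o(1)$.

{\bf Step 2: Polynomial scores.} Let $N=\lceil22\,\omega\tau_0\rceil=\Theta(\sqrt n\ln^2n)$. Let $\tilde\mu_i$ be the Taylor polynomial of $\mu_i$ of degree $N$ at $0$, and define
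\[
F_i(\tau)=\tilde\mu_i(\tau)+(m-i)\Big(\frac\tau{2\tau_0}\Big)^{2N}.
\]
We claim that for good $(s,\zeta)$, large $n$ and every integer $|\tau|\le nW$,
\begin{equation}
\label{eq:order}
\mu_i(\tau)>\mu_j(\tau)\quad\Longrightarrow\quad F_i(\tau)-F_j(\tau)\ge\frac\beta{4n^4}.
\end{equation}
By \eqref{eq:smooth} and the choice of $N$, for $|\tau|\le4\tau_0$ we have
\begin{equation}
\label{eq:taylor}
|\tilde\mu_i(\tau)-\mu_i(\tau)|\le A\,\frac{(4\omega\tau_0)^{N+1}}{(N+1)!}\le A\,2^{-N}.
\end{equation}
Suppose that $\mu_i(\tau)>\mu_j(\tau)$. There are three cases.
\begin{itemize}
\item If $|\tau|\le\tau_0$, the second terms of $F_i$ and $F_j$ are at most $m4^{-N}$. The claim follows from \eqref{eq:gap} and \eqref{eq:taylor}.
\item If $\tau_0<|\tau|\le4\tau_0$, then $i<j$ by \eqref{eq:tail}. The second terms contribute a nonnegative amount to $F_i-F_j$. The claim again follows from \eqref{eq:gap} and \eqref{eq:taylor}.
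\item If $y:=|\tau|/(4\tau_0)>1$, then again $i<j$. By \eqref{eq:smooth}, each Taylor polynomial has absolute value at most $Ay^N\exp(4\omega\tau_0)\le A(2y)^N$. Hence $F_i(\tau)-F_j(\tau)\ge(2y)^{2N}-2A(2y)^N\ge1$.
\end{itemize}

{\bf Step 3: The query distribution.} Define $\mathcal D_{s,\zeta}$ as follows. Draw $x$ uniformly from $\{-W,\dots,W\}^n$, and draw $U$ uniformly from $[0,1)$. Put $\tau=\ip sx$ and $\bar x=(1,x/W)/(n+1)\in\reals^{n+1}$. Document $i$ has feature vector and relevance
\[
\be_i\otimes\bar x^{\otimes2N}\in\reals^{m(n+1)^{2N}},\qquad R_i=\mathbf 1[U<\mu_i(\tau)].
\]
The feature vectors are rational, have norm at most $1$, and do not depend on $s$. Their dimension is $\exp(O(\sqrt n\ln^3n))\le d$, and we pad them with zeros.

Both $1$ and $\tau$ are linear functions of $\bar x$ whose coefficient vectors have norm at most $n^4$. So for $0\le l\le2N$, the power $\tau^l$ is a linear function of $\bar x^{\otimes2N}$ whose coefficient vector has norm at most $n^{8N}$. By \eqref{eq:smooth}, the absolute values of the coefficients of $F_i$ sum to $O(1)$. Hence a single vector $u$ with $\|u\|=O(n^{8N})$ gives document $i$ the score $F_i(\tau)$, for all $i$ and $x$.

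Let $(s,\zeta)$ be good. If $R_i>R_j$, then $\mu_i(\tau)>U\ge\mu_j(\tau)$. Also $\tau$ is an integer with $|\tau|\le nW$. By \eqref{eq:order}, the whole support of $\mathcal D_{s,\zeta}$ is separable with margin
\[
\frac{\beta}{4n^4\|u\|}\ge\exp\big(-O(\sqrt n\ln^3n)\big)\ge\frac1d .
\]
This proves (a).

Now let $x$ be independent of $(v,\xi,\nu)$. Write $z=z(\tau)$ and $z^*=\tau/P\bmod1$. Let $Y$ and $Y^*$ be the indices of the arcs that contain $z$ and $z^*$. Since $s\ne0$, the point $z^*$ is uniform on the multiples of $1/P$. We have $|v/q-1/P|\le B/q$ and $\E|\tau|\le W\sqrt n$, so
\[
\E\Big|\frac{v\tau}q-\frac\tau P\Big|=O\Big(\frac1{\ln n}\Big).
\]
Thus the distance from $z$ to $z^*$ on the circle tends to $0$ in probability. It follows that
\begin{equation}
\label{eq:YY}
\Pr(Y\ne Y^*)=o(1).
\end{equation}
Using the Lipschitz continuity of the $f_i$ and then \eqref{eq:arcs}, we also get
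\begin{equation}
\label{eq:single}
\begin{aligned}
\Pr(R\ne\be_{Y^*})&\le\sum_i\E\big|\mu_i(\tau)-\mathbf 1_{A_i}(z^*)\big|\\
&\le\sum_i\E\big|f_i(z^*)-\mathbf 1_{A_i}(z^*)\big|+o(1)\le\frac\epsilon4+o(1).
\end{aligned}
\end{equation}
This proves (b).

{\bf Step 4: The reduction.} We enforce the learner's time bound on all inputs, by making it display a fixed ranking once its time runs out. Let $\bar L(s,\zeta)$ be its expected average loss on $T$ independent queries from $\mathcal D_{s,\zeta}$.

The distinguisher receives samples $(a,b)\in\ints_q^n\times\ints_q$. It draws $\zeta$ from the grid and then simulates each round as follows.
\begin{enumerate}
\item Draw $v$. Read fresh samples until every coordinate of $a$ is congruent modulo $q$ to an integer in $\{-vW,\dots,v(W+1)-1\}$.
\item Write $a\equiv vx+\xi$ with $x\in\{-W,\dots,W\}^n$ and $\xi\in\{0,\dots,v-1\}^n$. This representation is unique, because $vP\le q$.
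\item Give the learner the features of $x$. If it puts document $i$ on top, return $1$ with probability $f_i(b/q)$ and $0$ otherwise.
\item Record the number $L(\sigma,\be_Y)$, where $\sigma$ is the learner's ranking and $A_Y$ is the arc that contains $b/q$.
\end{enumerate}
At the end, it accepts with probability equal to the average of the recorded numbers.

A sample passes the test in item 1 with probability
\[
\Big(\frac{vP}q\Big)^n\ge\Big(1-\frac Pq\Big)^n\Big(1-\frac1{\sqrt n\ln n}\Big)^n\ge\exp(-\sqrt n).
\]
We allow $\lceil n\exp(\sqrt n)\rceil$ samples per round, and we implement each random choice with error at most $2^{-n}$. Since $T\le2^{n^\alpha}$, these approximations change the acceptance probability by $o(1)$. The resulting randomized circuit has size polynomial in $d$, $\exp(\sqrt n)$ and $\exp((\ln d)^\theta)$. This is less than $2^{n^\alpha}$ for large $n$, because $\ln d=n^{1/2+o(1)}$ and $\theta<2\alpha$. Its coins can be fixed without decreasing its advantage. By LWE$(\alpha)$, the advantage is therefore at most $\epsilon/4$.

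Suppose that the samples are uniform. Then $b$ is uniform and independent of $x$ and of all earlier rounds. So $Y$ is independent of $\sigma$, and $\Pr(Y=i)=1/m+O(1/q)$ for every $i$. The acceptance probability is $\Lrand+o(1)$.

Suppose that the samples are LWE samples with secret $s$. Given $v$, the pair $(x,\xi)$ is uniform on its range. So $x$ is uniform and independent of $(v,\xi,\nu)$, and $b/q=z(\ip sx)$ modulo $1$. Condition on the learner's coins and on everything that it has seen, including the current $x$. The answer for document $i$ is then $1$ with probability $\mu_i(\ip sx)$, exactly as under $\mathcal D_{s,\zeta}$. Only one judgment is revealed in each round. By induction on the rounds, the features, rankings and feedback therefore have the same joint law in the simulation as in the real game.

In particular, the expectation of $L(\sigma,\be_{Y^*})$ is the same in both, since $Y^*$ is a function of $x$ and $s$. For good $(s,\zeta)$, apply \eqref{eq:YY} in the simulation and \eqref{eq:single} in the real game. They show that the acceptance probability is at most $\bar L(s,\zeta)+\epsilon/4+o(1)$. Pairs that are not good have probability $o(1)$. Since the advantage is at most $\epsilon/4$,
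\[
\max_{(s,\zeta)\text{ good}}\bar L(s,\zeta)\ge\Lrand-\frac\epsilon2-o(1).
\]
For large $n$, the distribution $\mathcal D_{s,\zeta}$ of a maximizing pair satisfies (a), (b) and (c).
\end{proof}

\end{document}
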